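\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Traps of the Geometric Heat Flow: Stable Non-Minimal Geodesics\\
on Every Nearly Flat, Non-Flat Periodic Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric heat flow can miss the shortest path by settling on a \emph{trap}, a geodesic that is stable but not minimal.
We prove that traps are unavoidable for nearly flat periodic metrics in every dimension $n\ge2$.
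Fix $0<\eta\le1/2$, and consider periodic metrics on $\R^n$ with given bounds on the metric, its inverse, and sufficiently many derivatives.
If the largest absolute sectional curvature $\kappa$ is small and nonzero, then traps exist at every length scale above $\kappa^{-1/2-\eta}$, and they exceed the shortest path by at least $\kappa^{1/2+\eta}$.
No genericity is assumed.
There are no traps below a constant multiple of $\kappa^{-1/2}$, so the threshold exponent is sharp for each of these metrics.
It follows that, near flat metrics, the Hopf--Burago--Ivanov rigidity theorem holds under a weaker hypothesis: conjugate points may be allowed, provided that geodesics minimize until they reach one.
In dimension two no smallness is needed for this conclusion.
For large curvature in higher dimensions the question is left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Geodesic solvers are used in contraction-based control \cite{MS,LM} and in motion planning \cite{LB}, where performance guarantees are usually phrased in terms of the shortest curve.
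One such solver evolves a curve with fixed endpoints by the geometric heat flow \cite{Jost}.
Gessow and Lopez \cite{GL} gave a curvature criterion for its exponential convergence.
For a constant-speed curve of length $L$ and sectional curvature at most $\kappa$, the criterion is met when $\kappa L^2<4$.
Their hardest benchmark is an egg box, a surface covered with a repeating pattern of bumps.
This example raises two questions.
Can the positive and negative curvature of a repeating pattern cancel, so that the flow remains reliable far beyond the length $\kappa^{-1/2}$?
And is there a non-flat pattern on which typical initial curves lead to the shortest path at all distances?

The mere presence of non-minimal geodesics does not answer these questions.
On the round sphere they are all unstable.
What defeats the flow is a non-minimal geodesic that attracts its neighbors, which we call a trap.
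Hopf \cite{Hopf} for $n=2$, and Burago and Ivanov \cite{BI} for all $n$, proved that a non-flat periodic metric has conjugate points; quantitative versions appear in \cite{Bialy}.
In the plane, conjugate points force traps by the classical theory of the cut locus \cite{Myers}.
In higher dimensions they do not.
The Heisenberg group is a homogeneous metric on $\R^3$ with conjugate points and no traps (see \cite{Walschap} and Section~\ref{sec:examples}).
Traps can be obtained from the structure of generic cut loci \cite{Buchner}, and from variational constructions that assume a gap in the set of minimal orbits or a suitable geometry \cite{Mather,BR}.
Examples of pinning are also known for curvature flows in periodic media \cite{FM}.
We know of no earlier result in dimension $n\ge3$ that produces traps for all non-flat metrics in a neighborhood of a flat one.

The main contribution of this paper is such a result, with the sharp exponent for the length scale.
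Among periodic metrics with fixed bounds on the metric, its inverse, and finitely many derivatives, every one with small nonzero curvature has traps at every scale above $\kappa^{-1/2-\eta}$ (Theorem~\ref{thm:main}).
Both questions above therefore have a negative answer in this class, and absence of traps characterizes its flat members (Theorem~\ref{thm:rigid}).

The proof finds a ridge in the metric on which an almost minimal curve cannot turn around.
The ridge comes from resonant averaging \cite{AKN}, applied to a Fourier mode that is singled out much as in the local rigidity theory of billiards \cite{ADK}.
Averaging describes curves only over a limited length.
We remove that limit by translating pieces of a curve by lattice vectors, a standard device for periodic metrics \cite{Bangert,Burago}.
The trap is then found by constrained minimization, in the spirit of \cite{Mather}.

\textit{Notation:}
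The Euclidean inner product and norm are $v\cdot v'$ and $|v|$, and matrices carry the operator norm.
The norm of a metric $g$ is $|v|_g$, and its matrix is $G$.
Curves are of Sobolev class $H^1$, and open or dense sets of curves refer to the $H^1$ topology.

\section{Riemannian Geometry Preliminaries}

We refer to \cite{doCarmo} for the standard facts in this section.
Let $g$ be a smooth complete metric on $\R^n$.
The length and energy of a curve $c:[0,1]\to\R^n$ are
\[
\cL(c)=\int_0^1|\partial_sc|_g\,ds,\qquad
\cE(c)=\frac12\int_0^1|\partial_sc|_g^2\,ds .
\]
Among curves from $p$ to $q$ the least energy is $\frac12d(p,q)^2$, and it is attained exactly by the \emph{minimal} geodesics.
The geometric heat flow is
\begin{equation}
\label{eq:flow}
\partial_\tau c=\alpha\frac{D}{ds}\partial_sc,\qquad c(0,\tau)=p,\quad c(1,\tau)=q,
\end{equation}
with $\alpha>0$.
Its equilibria are the geodesics, and $\cE$ does not increase along its solutions.

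The second variation of $\cE$ at a geodesic $\gamma$ is
\[
\int_0^1\Big|\frac{DJ}{ds}\Big|_g^2-\langle R(J,\partial_s\gamma)\partial_s\gamma,J\rangle_g\,ds ,
\]
where $J$ vanishes at both ends.
It is positive definite exactly when no point $\gamma(s)$ with $0<s\le1$ is conjugate to $\gamma(0)$.
In that case we call $\gamma$ \emph{stable}.
By the principle of linearized stability \cite{Henry}, a stable geodesic attracts all nearby solutions of \eqref{eq:flow} exponentially.
A \emph{trap} is a stable geodesic that is not minimal.

Along a unit-speed geodesic, the cut time is the last time up to which it is minimal.
The cut time never exceeds the first conjugate time, and traps are the segments that end strictly between the two.
A metric therefore has no traps exactly when these times agree along every geodesic.
We write $\ell_{\rm trap}$ for the infimum of the lengths of traps, and $\ell_{\rm conj}$ for the infimum of the first conjugate times.

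A metric is \emph{periodic} if $G(x+m)=G(x)$ for all $m\in\Z^n$.
Let $\cG_r(\Lambda)$ be the set of smooth periodic metrics with
\[
\Lambda^{-1}I\preceq G\preceq\Lambda I,\qquad \|G\|_{C^r}\le\Lambda .
\]
Finally, $\kappa=\kappa(g)$ is the maximum of the absolute value of the sectional curvature.
The metric is flat exactly when $\kappa=0$.

\section{Main Results}
\label{sec:main}

We begin with two baseline statements whose proofs are classical.
The first says that short geodesics are never traps.

\begin{proposition}
\label{prop:short}
If $g\in\cG_r(\Lambda)$, then every geodesic shorter than $\ell_{\rm conj}/\Lambda$ is minimal.
In particular,
\[
\Lambda\,\ell_{\rm trap}\ \ge\ \ell_{\rm conj}\ \ge\ \pi\kappa^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $\gamma_0$ be such a geodesic from $p$ to $q$, and let $\gamma_1$ be a minimal one.
For $0\le\theta\le1$, the curve $(1-\theta)\gamma_0+\theta\gamma_1$ has length at most $\Lambda\cL(\gamma_0)<\ell_{\rm conj}$.
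The map $\exp_p$ is a local diffeomorphism on the ball of radius $\ell_{\rm conj}$.
By the Gauss lemma these curves lift, continuously in $\theta$, to curves in that ball starting at $0$.
The lifts end in the discrete set of preimages of $q$, so they all end at the same point.
Hence $\gamma_0=\gamma_1$.
The last inequality is the Rauch comparison theorem.
\end{proof}

The second settles the case $n=2$ by Jacobi's envelope argument.

\begin{proposition}
\label{prop:plane}
Every non-flat periodic metric on $\R^2$ has arbitrarily long traps.
\end{proposition}

\begin{proof}
A periodic metric on $\R^2$ without conjugate points is flat \cite{Hopf}, so some point $p$ has a conjugate point.
Let $\gamma_\theta$, $\theta\in S^1$, be the unit-speed geodesics from $p$, and let $t(\theta)\in(0,\infty]$ be their cut times.
The function $t$ is continuous.
It is finite somewhere, and it is infinite somewhere because the plane is not compact.
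Hence it takes all large values.

Suppose that no trap is longer than $\ell$.
On the open set $\Theta=\{\ell<t<\infty\}$, the function $t$ is then the first conjugate time.
It is smooth there, being a simple zero of a scalar Jacobi field.
The curve $\beta(\theta)=\gamma_\theta(t(\theta))$ has speed $|t'(\theta)|$.
If $t'\ne0$ somewhere, choose nearby $\theta_1,\theta_2$ between which $t$ is monotone, with $t(\theta_1)<t(\theta_2)$.
Following $\gamma_{\theta_1}$ to $\beta(\theta_1)$ and then $\beta$ to $\beta(\theta_2)$ gives a curve of length $t(\theta_2)=d(p,\beta(\theta_2))$.
This is a minimal geodesic extending $\gamma_{\theta_1}$ past its cut time, which is impossible.
So $t$ is locally constant on $\Theta$ and takes only countably many values there, a contradiction.
\end{proof}

This argument fails for $n\ge3$, where the geodesics reaching a cut point can form a whole circle.
We instead use the periodicity directly.
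Fix $n\ge2$, $0<\eta\le1/2$ and $\Lambda\ge1$, and put
\begin{equation}
\label{eq:r}
\sigma=\frac{\eta}{8n},\qquad r=n+3+\Big\lceil\frac2\sigma\Big\rceil .
\end{equation}
From now on $C$ denotes positive constants that depend only on $n,\eta,\Lambda$, as do the constants in $O(\cdot)$.
We consider $g\in\cG_r(\Lambda)$ with $0<\kappa\le\kappa_0$, where $\kappa_0$ is sufficiently small in terms of $n,\eta,\Lambda$.

A flat metric can have a nonconstant matrix, so we first choose good coordinates.
The proof of the next lemma is in the Appendix.

\begin{lemma}[\textbf{Harmonic Coordinates}]
\label{lem:coord}
There are global harmonic coordinates in which $G=I+h$, where $h$ has mean zero and is periodic under a lattice $\Gamma=A\Z^n$ with $|A|,|A^{-1}|\le C$.
Moreover, $\|h\|_{C^{r-1}}\to0$ as $\kappa\to0$, uniformly on $\cG_r(\Lambda)$.
\end{lemma}

We work in these coordinates and set
\[
\eps=\|h\|_{C^2},\qquad N=\eps^{-\sigma},\qquad a=\frac1{2N}.
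\]
The formula for the curvature tensor gives $\kappa\le C\eps$.
Thus $\eps$ is positive, and by Lemma~\ref{lem:coord} it is as small as we wish.

The next lemma finds a direction of travel $\omega$ in which the metric, after averaging, looks like a system of parallel ridges and valleys.

\begin{lemma}[\textbf{A Ridge}]
\label{lem:ridge}
There are orthonormal vectors $e,\omega$, a constant $b$, a smooth function $u$, and a smooth function $W:\R\to\R$ of period $P\le C$, such that
\begin{gather}
\tfrac12\,\omega^\top h(x)\,\omega=W(e\cdot x)+b+\omega\cdot\nabla u(x)+O(\eps^2),\label{eq:split}\\
|\nabla u|\le C\eps N^{2n+3}.\label{eq:u}
\end{gather}
Here $\min W=0$, and $w=\max W$ satisfies
\begin{equation}
\label{eq:w}
C^{-1}\eps N^{-n-2}\le w\le C\eps .
\end{equation}
After a translation of the coordinates, $W\ge w/2$ on $[-a,a]$.
\end{lemma}

\begin{proof}
Write $h=\sum h_me^{im\cdot x}$, where $m$ runs over the nonzero vectors of $\Gamma^*=2\pi A^{-\top}\Z^n$.
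We have $|h_m|\le C\eps|m|^{-2}$ and $|h_m|\le C|m|^{1-r}$.
By \eqref{eq:r},
\begin{equation}
\label{eq:tail}
\sum_{|m|>N}|m|^2|h_m|\le CN^{n+3-r}\le C\eps^2 .
\end{equation}
On the other hand, $\eps\le C\sum|m|^2|h_m|$.
There are at most $CN^n$ frequencies with $|m|\le N$, so one of them, say $k$, satisfies
\[
|h_k|\ge C^{-1}\eps N^{-n-2}.
\]
Put $e=k/|k|$, and let $H$ be the restriction of the symmetric form $h_k$ to $e^\perp$.

The coordinates are harmonic, so the contracted Christoffel symbols vanish.
Expanding this identity gives
\[
\sum_j\partial_jh_{ij}-\tfrac12\partial_i\operatorname{tr}h=O(\eps^2).
\]
Its $k$th Fourier coefficient reads $h_ke-\frac12(\operatorname{tr}h_k)e=O(\eps^2)$.
Hence the mixed entries of $h_k$ between $e$ and $e^\perp$ are $O(\eps^2)$, and $e^\top h_ke=\operatorname{tr}H+O(\eps^2)$.
It follows that $|H|\ge C^{-1}\eps N^{-n-2}$.
By polarization, there is a cap of radius $C^{-1}$ in the unit sphere of $e^\perp$ on which
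\begin{equation}
\label{eq:mode}
|\omega^\top h_k\,\omega|\ge C^{-1}\eps N^{-n-2}.
\end{equation}

Let $\mathcal N$ be the set of $m\in\Gamma^*$ with $|m|\le N$ that are not parallel to $k$.
We choose $\omega$ in the cap so that
\begin{equation}
\label{eq:nonres}
|m\cdot\omega|\ge N^{-n-2}\quad\text{for all }m\in\mathcal N .
\end{equation}
To see that this is possible, note that $m\in\mathcal N$ and $k$ span a lattice parallelogram, whose area is at least $C^{-1}$.
The projection of $m$ to $e^\perp$ therefore has length at least $1/(CN)$.
For $n=2$ this already gives \eqref{eq:nonres}.
For $n\ge3$, each $m$ excludes a subset of the unit sphere of $e^\perp$ of measure at most $CN^{-n-1}$.
The total excluded measure is at most $C/N$, which is less than the measure of the cap.

Now define the real functions
\begin{align*}
V(y)&=\frac12\sum_{m\parallel k,\ |m|\le N}(\omega^\top h_m\omega)\,e^{i(m\cdot e)y},\\
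u(x)&=\frac12\sum_{m\in\mathcal N}\frac{\omega^\top h_m\omega}{i\,m\cdot\omega}\,e^{im\cdot x},
\end{align*}
and put $b=\min V$ and $W=V-b$.
Then \eqref{eq:split} follows from \eqref{eq:tail}, and \eqref{eq:u} follows from \eqref{eq:nonres}.
The function $W$ has period $P=2\pi/|k_0|\le C$, where $k_0$ is a primitive vector of $\Gamma^*$ parallel to $k$.
The lower bound in \eqref{eq:w} follows from \eqref{eq:mode}, since $w$ bounds every Fourier coefficient of $W$.
The upper bound follows by summing $|h_m|\le C\eps|m|^{-2}$ over the multiples of $k_0$.
Finally, Bernstein's inequality gives $|W'|\le Nw$.
If we translate so that $W(0)=w$, then $W\ge w/2$ on $[-a,a]$.
\end{proof}

The conclusions of Lemma~\ref{lem:ridge} remain true if $e$ and $W(y)$ are replaced by $-e$ and $W(-y)$.
Also $a\le P$, because $W$ has a zero in every period.
Define
\[
\Delta=\tfrac12a\sqrt w,\qquad T_0=\eps^{-1/2}+16Pw^{-1/2}.
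\]
The number $\Delta$ will be the height of the barrier around the trap, and $T_0$ is the time a curve needs to feel the ridge.
By \eqref{eq:w} and $n\ge2$,
\begin{equation}
\label{eq:scales}
\begin{gathered}
C^{-1}\eps^{1/2}N^{-n-1}\le\Delta\le C\eps^{1/2},\\
\eps^{-1/2}\le T_0\le C\eps^{-1/2}N^{n}.
\end{gathered}
\end{equation}

Let $L\ge2T_0$ be arbitrary.
Divide $[0,L]$ into $\lfloor L/T_0\rfloor\ge2$ \emph{windows} of equal length $T\in[T_0,2T_0]$.
We parametrize curves by $t\in[0,L]$ and use the action
\[
\cA(x)=\frac12\int_0^L|\dot x|_g^2\,dt=\frac{\cE}{L}.
\]
Its minimum over curves from $p$ to $q$ is $\cA_*=d(p,q)^2/(2L)$.
We call $x$ \emph{almost minimal} if
\[
x(L)=x(0)+L\omega\quad\text{and}\quad\cA(x)\le\cA_*+\Delta .
\]

Since $L$ has no upper bound, a geodesic of this length could drift away from the direction $\omega$, and \eqref{eq:split} would then say nothing about it.
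The next lemma shows that an almost minimal curve cannot drift.

\begin{lemma}[\textbf{No Drift}]
\label{lem:drift}
If $x$ is almost minimal, then for every window $I$,
\[
\int_I|\dot x-\omega|^2\,dt\le C\eps T .
\]
\end{lemma}

\begin{proof}
Let $I$ and $I'$ be two windows, with $I$ before $I'$.
Denote the mean velocities of $x$ on them by $v_I$ and $v_{I'}$, and put
\[
v=\tfrac12(v_I+v_{I'}),\qquad D=\int_{I\cup I'}|\dot x-v|^2\,dt .
\]
Choose $\lambda\in\Gamma$ such that $\beta=\lambda-T(v-v_I)$ satisfies $|\beta|\le C$.
We build a competitor with the same endpoints.
On $I$ it is affine with displacement $Tv+\beta$.
Between the two windows it is $x+\lambda$.
On $I'$ it is affine with displacement $Tv-\beta$.
Elsewhere it equals $x$.

Translation by $\lambda$ is an isometry, so the action changes only on $I\cup I'$.
Almost minimality and $|h|\le\eps$ give
\[
(1-\eps)\big(2T|v|^2+D\big)\le(1+\eps)\Big(2T|v|^2+\frac{2|\beta|^2}{T}\Big)+2\Delta .
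\]
By \eqref{eq:scales}, both $1/T$ and $\Delta$ are at most $C\eps T$.
Therefore
\begin{equation}
\label{eq:D}
\tfrac12T|v_I-v_{I'}|^2\le D\le C\eps T(1+|v|^2).
\end{equation}
Let $\rho$ be the largest of the numbers $|v_I|$.
The average of $v_I$ over all windows is $\omega$, so \eqref{eq:D} gives $|v_I-\omega|\le C\sqrt\eps\,(1+\rho)$ for every $I$.
For small $\eps$ this forces $\rho\le2$.
Thus $|v-\omega|\le C\sqrt\eps$ and $D\le C\eps T$, which proves the claim.
\end{proof}

Every short piece of an almost minimal curve can now be compared with a one-dimensional problem for the coordinate $y=e\cdot x$ across the ridge.
Note that $y(0)=y(L)$, because $e\cdot\omega=0$.

\begin{lemma}[\textbf{No Turning on the Ridge}]
\label{lem:turn}
Let $x$ be almost minimal and let $y=e\cdot x$.
\begin{enumerate}
\item[(a)] Every interval of length $T$ in $[0,L]$ contains a time at which $W(y)<w/4$.
\item[(b)] If $y(0)\le0$, then $\max y\ne a$.
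\end{enumerate}
\end{lemma}

\begin{proof}
For any curve put $z=\dot x-\omega$.
Expanding the metric and using \eqref{eq:split} and \eqref{eq:u}, we obtain
\begin{equation}
\label{eq:expand}
\begin{aligned}
\tfrac12|\dot x|_g^2={}&\frac{d}{dt}\big(\omega\cdot x+u(x)\big)+b-\tfrac12\\
&+\tfrac12|z|^2+W(y)+\mathcal R,
\end{aligned}
\end{equation}
where
\[
|\mathcal R|\le C\big(\eps N^{2n+3}|z|+\eps|z|^2+\eps^2\big).
\]

Let $J\subset[0,L]$ be an interval of length at most $2T$.
Let $\tilde y$ be an $H^1$ function that agrees with $y$ outside the interior of $J$ and satisfies $\int_J\dot{\tilde y}^2\le C\eps T$.
Put $\tilde x=x+(\tilde y-y)e$.
By Lemma~\ref{lem:drift}, both $x$ and $\tilde x$ satisfy $\int_J|z|^2\le C\eps T$.
For both curves, the Cauchy--Schwarz inequality and \eqref{eq:scales} then give
\[
\int_J|\mathcal R|\le CT\eps^{3/2}N^{2n+3}\le C\eps^{1/2}N^{4n+4}\Delta\le C\eps^{1/8}\Delta .
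\]
The last step uses $(4n+4)\sigma\le3/8$.
The total derivative in \eqref{eq:expand} has the same integral for the two curves, and their velocities have the same component in $e^\perp$.
Writing
\[
S(y)=\int_J\tfrac12\dot y^2+W(y)\,dt,
\]
we conclude that $\cA(x)-\cA(\tilde x)=S(y)-S(\tilde y)+O(\eps^{1/8}\Delta)$.
The left side is at most $\Delta$.
Hence every such $\tilde y$ satisfies
\begin{equation}
\label{eq:gain}
S(y)-S(\tilde y)<2\Delta=a\sqrt w .
\end{equation}

(a) Suppose that $W(y)\ge w/4$ on an interval $J$ of length $T$.
Then $S(y)\ge wT/4\ge4P\sqrt w$.
The values of $y$ on $J$ avoid the zeros of $W$, so they all lie within distance $P$ of one zero $y_*$.
Let $\tilde y$ move at speed $\sqrt w$ to $y_*$, rest there, and move at speed $\sqrt w$ to the required final value.
It moves for a total time of at most $2P/\sqrt w\le T$.
Thus $\int_J\dot{\tilde y}^2\le2P\sqrt w\le C\eps T$ and $S(\tilde y)\le3P\sqrt w$.
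The gain is at least $P\sqrt w\ge a\sqrt w$, contradicting \eqref{eq:gain}.

(b) Suppose that $y(t_0)=\max y=a$, and let
\[
J=[t_0-T,t_0+T]\cap[0,L].
\]
Since $L\ge2T$, this interval has length at least $T$.
By (a) it contains a time $t_*$ with $W(y(t_*))<w/4$.

The function $y$ vanishes in $J$ on each side of $t_0$.
Indeed, if that side has length $T$, then $y$ leaves $[0,a]$ on it by (a), and it can only leave downward.
If that side is shorter, it contains $0$ or $L$, where $y\le0$.
Let $t'<t_0<t''$ be the nearest zeros.
On $[t',t'']$ we have $0\le y\le a$ and $W(y)\ge w/2$, so $t_*$ lies outside this interval.

Form $\tilde y$ by deleting the excursion on $[t',t'']$ and inserting a pause of the same duration at the value $y(t_*)$.
This changes $y$ only in $J$ and does not increase $\int_J\dot y^2$.
Moreover,
\begin{align*}
S(y)-S(\tilde y)&\ge\int_{t'}^{t''}\tfrac12\dot y^2+\tfrac14w\,dt\\
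&\ge\sqrt{w/2}\int_{t'}^{t''}|\dot y|\,dt\ \ge\ a\sqrt{2w},
\end{align*}
which again contradicts \eqref{eq:gain}.
\end{proof}

These two facts produce a trap.
A shortest curve whose endpoints lie on the ridge must descend into a valley on one side.
We pull the endpoints to the other side until that valley is no longer the best choice.
The curve cannot follow, because it would have to turn on the ridge.

\begin{theorem}
\label{thm:main}
Let $n\ge2$, $0<\eta\le1/2$ and $\Lambda\ge1$, and let $r$ be given by \eqref{eq:r}.
There is $\kappa_0>0$ such that the following holds for every $g\in\cG_r(\Lambda)$ with $0<\kappa\le\kappa_0$ and every
\[
L\ge\kappa^{-1/2-\eta}.
\]
There is a nonempty open set $\mathcal O$ of pairs $(p,q)$ with $L/2<d(p,q)<2L$, and for each pair a nonempty open set $\cU$ of curves from $p$ to $q$, such that:
\begin{enumerate}
\item[(i)] No solution of \eqref{eq:flow} that starts in $\cU$ leaves it.
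The same holds for every deformation with fixed endpoints that is continuous in the uniform norm and does not increase the energy.
\item[(ii)] Every curve in $\cU$, and every uniform limit of such curves, has energy at least
\[
\tfrac12\big(d(p,q)+\kappa^{1/2+\eta}\big)^2 .
\]
\item[(iii)] For almost every $(p,q)\in\mathcal O$, the set $\cU$ contains a trap $\gamma$ with
\[
d(p,q)+\kappa^{1/2+\eta}\le\cL(\gamma)<2L .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scales} we have $T_0\le C\eps^{-1/2-\eta/8}$ and $\Delta\ge C^{-1}\eps^{1/2+\eta/4}$.
Since $\kappa\le C\eps$, we can choose $\kappa_0$ so that
\begin{equation}
\label{eq:final}
L\ge2T_0,\qquad \Delta\ge9\kappa^{1/2+\eta}.
\end{equation}

Consider first the endpoints $p=0$ and $q=L\omega$.
By Lemma~\ref{lem:turn}(a), a minimal geodesic between them leaves the slab $|y|\le a$.
After replacing $e$ by $-e$ if necessary, we may assume that it reaches $y>a$.

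For endpoints $p,q$ in the half-space $\{y<a\}$, let $m_-$, $m_0$ and $m_+$ be the infima of $\cA$ over the curves from $p$ to $q$ with
\[
\max y\le a,\qquad \max y=a,\qquad \max y\ge a,
\]
respectively.
These classes are closed under uniform convergence, so the infima are attained by the direct method.
They are also continuous in $(p,q)$.
Indeed, each class is invariant under reparametrization, so its least action is the square of its least length divided by $2L$.
Adding short straight segments at the ends preserves the class and changes the length by little.
Clearly $\cA_*=\min(m_-,m_+)$.

Now take the endpoints
\[
p_\mu=\mu e,\qquad q_\mu=\mu e+L\omega,\qquad \mu\le0 .
\]
At $\mu=0$, our choice of $e$ gives $m_+=\cA_*\le m_-$.
For every $\mu$, the straight segment gives $m_-\le L$.
As $\mu\to-\infty$ we have $m_+\to\infty$, because the curves in that class must travel a distance at least $|\mu|$.
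Hence there is $\mu<0$ at which
\[
m_+=m_-+\Delta/2=\cA_*+\Delta/2 .
\]
At this $\mu$, Lemma~\ref{lem:turn}(b) gives $m_0>\cA_*+\Delta$.
By continuity, the inequalities
\begin{equation}
\label{eq:levels}
\cA_*+\Delta/3<m_+<\cA_*+\Delta<m_0
\end{equation}
hold on an open neighborhood $\mathcal O$ of $(p_\mu,q_\mu)$.
Since $|h|\le\eps$ is small, we can shrink $\mathcal O$ so that $L/2<d(p,q)<3L/2$ on it.
For $(p,q)\in\mathcal O$ define the open set
\[
\cU=\{x:\ \max y>a,\ \ \cA(x)<\cA_*+\Delta\}.
\]
By \eqref{eq:levels}, it contains every curve that attains $m_+$.

(i) A deformation that does not increase the energy keeps $\cA<\cA_*+\Delta$.
To leave $\cU$ it would have to pass through a curve with $\max y=a$.
All such curves have action at least $m_0>\cA_*+\Delta$.

(ii) The curves in question satisfy $\max y\ge a$.
With $d=d(p,q)$, their energy is therefore at least
\[
Lm_+>\tfrac12d^2+\tfrac13L\Delta\ge\tfrac12d^2+3L\kappa^{1/2+\eta},
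\]
by \eqref{eq:levels} and \eqref{eq:final}.
This is at least $\frac12(d+\kappa^{1/2+\eta})^2$.

(iii) A curve $\gamma$ that attains $m_+$ minimizes the energy in the open set $\cU$.
It is therefore a geodesic with nonnegative second variation.
By Sard's theorem and Fubini's theorem, $q$ is a regular value of $\exp_p$ for almost every $(p,q)$.
The second variation then has no kernel, so $\gamma$ is stable.
Its energy is $\frac12\cL(\gamma)^2$, and the lower bound on its length follows from (ii).
The upper bound follows from $\cL(\gamma)^2<d^2+2L\Delta<4L^2$.
\end{proof}

The second main result restates this as a rigidity theorem and a sharp threshold.

\begin{theorem}
\label{thm:rigid}
Let $n,\eta,\Lambda,r,\kappa_0$ be as in Theorem~\ref{thm:main}, and let $g\in\cG_r(\Lambda)$ satisfy $\kappa\le\kappa_0$.
The following are equivalent:
\begin{enumerate}
\item[(a)] The metric is flat.
\item[(b)] Every geodesic is minimal up to its first conjugate point.
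\item[(c)] There is a bound on the lengths of traps.
\item[(d)] For a dense set of pairs $(p,q)$ and a dense set of initial curves, the energy along \eqref{eq:flow} tends to $\frac12d(p,q)^2$.
\end{enumerate}
If $g$ is not flat, then
\begin{gather*}
\pi\Lambda^{-1}\kappa^{-1/2}\le\ell_{\rm trap}\le2\kappa^{-1/2-\eta},\\
\pi\kappa^{-1/2}\le\ell_{\rm conj}\le2\Lambda\kappa^{-1/2-\eta}.
\end{gather*}
For $n=2$, statements (a), (b) and (c) are equivalent for all periodic metrics, with no restriction on $\kappa$.
\end{theorem}

\begin{proof}
A flat metric on $\R^n$ that is periodic is isometric to Euclidean space.
There all geodesics are minimal and \eqref{eq:flow} is the linear heat equation.
So (a) implies (b) and (d).
Statement (b) says that there are no traps, so it implies (c).
If $g$ is not flat, then (c) fails by Theorem~\ref{thm:main}(iii) with $L\to\infty$, and (d) fails by Theorem~\ref{thm:main}(i) and (ii).
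The four estimates follow from Proposition~\ref{prop:short} and from Theorem~\ref{thm:main}(iii) with $L=\kappa^{-1/2-\eta}$.
The last sentence follows from Proposition~\ref{prop:plane}.
\end{proof}

A metric on $\R^n$ without conjugate points satisfies (b).
For nearly flat metrics, the implication from (b) to (a) therefore strengthens the theorem of \cite{BI}.
Our proof of it does not use that theorem.

\section{Consequences for PDE Solvers}

For the metrics of Theorem~\ref{thm:main}, the bound on $\ell_{\rm conj}$ shows that the length $\kappa^{-1/2}$ in the criterion of \cite{GL} cannot be improved by any fixed power of $\kappa$.
This holds for each metric, and not only in the worst case.
Cancellation between positive and negative curvature does not change the exponent.

The traps are also not special to the heat flow.
The set $\cU$ is open, so it contains polynomial curves of all sufficiently large degrees.
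By Theorem~\ref{thm:main}(i), a continuous descent of the energy over Chebyshev coefficients is trapped as well.
The same is true after a change of $\alpha$, or after any preconditioning that preserves descent.

There are two limits to these conclusions.
A collocation scheme need not decrease the exact energy, so (i) does not apply to it verbatim.
Also, the theorem provides an open set of bad initial curves, and does not say that the straight segment is one of them.

\section{Examples}
\label{sec:examples}

\subsection{Egg Boxes in Any Dimension}

Let $f$ be a smooth periodic function on $\R^n$ whose Hessian has rank at least two somewhere.
An example is $f=\sin(2\pi x_1)\cos(2\pi x_2)$, which up to scaling is the periodic part of the benchmark in \cite{GL}.
The graph of $\delta f$ has the metric
\[
G=I+\delta^2\nabla f\,\nabla f^\top .
\]
For $0<\delta\le1$ these metrics lie in a fixed class $\cG_r(\Lambda)$, for each $r$.
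By the Gauss equation, $\kappa$ lies between two positive multiples of $\delta^2$.
Theorems~\ref{thm:main} and~\ref{thm:rigid} show that, for all sufficiently small $\delta$, the graph has arbitrarily long traps.
They also give
\[
\ell_{\rm trap}=\delta^{-1+o(1)}\qquad\text{as }\delta\to0 .
\]
No symmetry or special choice of $f$ avoids this.

\subsection{Curvature Without Traps}

Periodicity cannot be replaced by invariance under an arbitrary cocompact group.
Consider the Heisenberg metric
\[
dx_1^2+dx_2^2+\big(dx_3-\tfrac12(x_1\,dx_2-x_2\,dx_1)\big)^2 .
\]
It is homogeneous and has compact quotients, and rescaling makes its curvature as small as we wish.
We recall why it has no traps; compare \cite{Walschap}.

A geodesic from the origin projects to a circular arc in the $(x_1,x_2)$ plane, possibly a segment or a point.
Let $\phi$ be its vertical momentum times its duration, which is the turning angle of that arc.
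A conjugate point occurs at $|\phi|=2\pi$, where the geodesic lies on the $x_3$ axis with $|x_3|\ge2\pi$.
For $|\phi|<2\pi$, the endpoint satisfies
\[
x_3=\phi+(x_1^2+x_2^2)\,\frac{\phi-\sin\phi}{8\sin^2(\phi/2)},
\]
with the fraction read as $0$ at $\phi=0$.
The right side is strictly increasing in $\phi$.
So the endpoint of a geodesic with $|\phi|<2\pi$ is reached by no other geodesic with $|\phi|\le2\pi$.
Every stable geodesic has $|\phi|<2\pi$, and every minimal one has $|\phi|\le2\pi$.
Hence every stable geodesic is minimal, although conjugate points exist.

\section{Conclusion}

We showed that every nearly flat, non-flat periodic metric traps the geometric heat flow, in every dimension.
Here nearly flat means small curvature together with fixed bounds on the metric, its inverse, and finitely many derivatives.
Traps first appear at the length $\kappa^{-1/2}$, up to an arbitrarily small loss in the exponent, and they occur at every larger scale.
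In this class, and among all periodic metrics in the plane, a metric without traps is flat.
We have not proved this for large curvature when $n\ge3$.
The Heisenberg example shows that a proof would have to use more about the lattice than compactness of the quotient.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Let $\Delta_g$ be the Laplace--Beltrami operator.
The function $\Delta_gx_i$ is the divergence of a periodic vector field, so it has integral zero on the torus.
There is therefore a unique periodic $\chi_i$ with mean zero such that $\Delta_g(x_i+\chi_i)=0$.
Put $\Phi_g(x)=x+\chi(x)$.
The energy estimate and Schauder estimates bound $\chi$ in $C^{r,1/2}$, uniformly on $\cG_r(\Lambda)$.

Take any sequence $g_j\in\cG_r(\Lambda)$ with $\kappa(g_j)\to0$.
Along a subsequence, $g_j$ converges in $C^{r-1}$ to a flat periodic metric $g_\infty$.
Along a further subsequence, $\Phi_{g_j}$ converges in $C^r$ to a $g_\infty$-harmonic map $\Phi$ for which $\Phi(x)-x$ is periodic.

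Let $\Psi$ be an isometry from $(\R^n,g_\infty)$ to Euclidean space.
It turns the action of $\Z^n$ into an abelian crystallographic group.
By Bieberbach's theorem this group contains a lattice of translations.
An isometry that commutes with such a lattice is itself a translation.
Hence $\Psi(x+m)=\Psi(x)+Bm$ for all $m\in\Z^n$ and some invertible matrix $B$.
Comparing distances between far-apart points gives $\Lambda^{-1}I\preceq B^\top B\preceq\Lambda I$.

The map $B^{-1}\Psi-\Phi$ is periodic and harmonic, so it is constant.
Thus $\Phi$ is a diffeomorphism that carries $g_\infty$ to the constant metric $B^\top B$.
For large $j$, the map $\Phi_{g_j}$ is then also a diffeomorphism, and the image of $g_j$ converges to $B^\top B$ in $C^{r-1}$.

The sequence was arbitrary.
So, as $\kappa\to0$ and uniformly on $\cG_r(\Lambda)$, the map $\Phi_g$ is a diffeomorphism, and the image of $g$ differs from its mean $\bar G$ by $o(1)$ in $C^{r-1}$.
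Moreover, $(2\Lambda)^{-1}I\preceq\bar G\preceq2\Lambda I$ for small $\kappa$.
The coordinates $A\Phi_g$ with $A=\bar G^{1/2}$ are harmonic and have all the stated properties.
\end{proof}

\end{document}
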